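\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Reg}{\mathit{Reg}_T^D}
\newcommand{\Vio}{\mathit{Vio}_T}
\newcommand{\bg}{\mathbf{g}}

\title{A Short Analysis of Distributed Online Economic Dispatch\\
with Time-Varying Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
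We consider the primal-dual algorithm with constraint tracking that Zhou, Wang
and Li proposed for distributed online economic dispatch. Their main theorem
bounds the dynamic regret and the constraint violation for step size
$t^{-\kappa_1}$ and regularization parameter $t^{-\kappa_2}$. We give a short,
self-contained proof of that theorem for every admissible pair with
$\kappa_1>\kappa_2$. The proof consists of one averaging lemma and one Lyapunov
inequality, and it yields a smaller regret exponent on a larger parameter range.
The restriction $\kappa_1>\kappa_2$ cannot be removed. For every other admissible
pair the theorem is false, since a fixed quadratic problem with two agents has
regret and violation both equal to $2T$. For those pairs, our proof gives the
stated bounds once the step size is reduced to a small multiple of
$t^{-\kappa_2}$.

\medskip
\noindent\textbf{Keywords:} Distributed online optimization, Economic dispatch,
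Coupled constraints, Dynamic regret, Lyapunov function.

\section{Introduction}

The generators in a power network must jointly cover a load that changes over
time, although each of them knows only its own costs and communicates only with
its neighbors. With generation costs $h_{i,t}$, price $\pi_t$ and demand $D_t$,
the outputs at time $t$ should solve
\[
\min_{x_i\in\Omega_i}\ \sum_{i=1}^N\big(h_{i,t}(x_i)-\pi_tx_i\big)
\qquad\text{s.t.}\qquad D_t-\sum_{i=1}^Nx_i\le0 .
\]
The outputs have to be chosen before these data are revealed. An algorithm is
therefore judged by its accumulated excess cost $\Reg$ and its accumulated
constraint violation $\Vio$ over $T$ rounds, in terms of the distance $P_T$
traveled by the optimal solution.

\citet{ZWL} proposed a primal-dual algorithm for the general convex form of this
problem, with step size $\alpha_t=t^{-\kappa_1}$ and regularization parameter
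$\gamma_t=t^{-\kappa_2}$. Their main result, Theorem~4.1 of that paper, states
that if
\begin{equation}\label{range}
0<\kappa_2<\tfrac12,\qquad 0<\kappa_1<\min\{2\kappa_2,\,1-2\kappa_2\},
\end{equation}
then
\begin{align}
\Reg&=\bigO\Big(T^{\max\{1-\kappa_1,\,1-2\kappa_2+\kappa_1,\,2\kappa_2+\kappa_1\}}
+T^{\max\{\kappa_1,\kappa_2\}}P_T\Big),\label{claimR}\\
\Vio&=\bigO\Big(T^{\max\{1-\frac{\kappa_2}2,\,\frac{1+\kappa_1}2\}}
+T^{\max\{\frac12,\,\frac{1+\kappa_1-\kappa_2}2\}}\sqrt{P_T}\Big).\label{claimV}
\end{align}
We determine the pairs in \eqref{range} for which this statement is true, and
give a short proof for all of them.

\subsection{Related works}

The analysis of online gradient descent through the squared distance to a moving
comparator goes back to \citet{Zinkevich}. For long-term constraints,
\citet{Mahdavi} regularized the Lagrangian and used the regularizer to cancel the
error terms that are quadratic in the multiplier. \citet{Jenatton} extended this
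cancellation to time-varying step sizes. Both papers treat a single agent. We
borrow their idea: condition \eqref{absorb} below is, up to constants, a
combination of conditions C1 and C2 of \citet{Jenatton}. We also borrow the
virtual-queue idea of bounding the violation directly from the multiplier update
\citep[see, e.g.,][]{NeelyYu,Chen}.

For networks with time-invariant coupled constraints, \citet{LeeZavlanos} used
constraint tracking under the assumption that the multipliers stay bounded.
\citet{LiYiXie} removed this assumption by regularization. Their push-sum method
is the closest predecessor of the algorithm studied here. With step size
$t^{-1/2}$ and regularization parameter $t^{-\kappa}$, $0<\kappa<\frac14$, it has
static regret $\bigO(T^{1/2+2\kappa})$ and violation $\bigO(T^{1-\kappa/2})$.
\citet{Wang} gave a drift analysis of an unregularized tracking method with a
proximal primal step, again for time-invariant constraints. Time-varying coupled
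constraints were treated, with different algorithms, by \citet{Yi} and, in the
nonseparable case, by \citet{Pan}. The contraction behind our
Lemma~\ref{lem:avg} is classical; see \citet{Nedic} for a quantitative version.
We know of no proof of \eqref{claimR}--\eqref{claimV} for the present algorithm
other than the argument of \citet{ZWL}, and of no earlier correction to it.

\subsection{Our contributions}

Under the assumptions of \citet{ZWL}, we prove the following.
\begin{itemize}
\item The bounds \eqref{claimR}--\eqref{claimV} hold for every pair in
\eqref{range} with $\kappa_1>\kappa_2$, and the first exponent in \eqref{claimR}
can then be lowered to $1-\kappa_1$. The proof covers the larger range
$0<\kappa_2<\kappa_1<1-\kappa_2$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor}).
\item Both bounds fail for every pair in \eqref{range} with
$\kappa_1\le\kappa_2$ (Proposition~\ref{prop:counter}). This includes the choice
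$\kappa_1=\kappa_2=\frac14$ highlighted by \citet{ZWL}. Their theorem therefore
cannot be proved exactly as printed.
\item For these remaining pairs, \eqref{claimR}--\eqref{claimV} hold if the step
size is replaced by $c_0t^{-\kappa_2}$ with a small constant $c_0$. This needs no
separate proof (Corollary~\ref{cor}).
\end{itemize}

\subsection{Brief discussion}

The argument of \citet{ZWL} rests on seven lemmas. Like the analyses of
\citet{LiYiXie} and \citet{Yi}, it first bounds every multiplier by
$\bigO(1/\gamma_t)$. It then proves separate primal and dual inequalities for the
regularized Lagrangian, estimates their error terms one by one, and maximizes
over a free dual variable. The worst-case bound on the multipliers is too weak to
give \eqref{claimR} in this way; see Remark~\ref{rem:gap}.

Our proof does without that bound, the two Lagrangian inequalities and the free
dual variable. We expand the squared distance from the primal-dual iterate to
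$(x_t^*,0)$ once. The errors caused by the gradient steps, by disagreement between
agents and by the changing step size all have the same form, a small coefficient
times $1+m_t$, where $m_t$ is the mean squared norm of the multipliers. The
regularizer absorbs all the multiples of $m_t$ together. What remains bounds both
the regret and a weighted sum of the $m_t$, and this sum bounds the violation by
the Cauchy--Schwarz inequality. We keep the standard facts about tracking and
averaging, and prove them here.

\subsection{Organization and notation}

Section~2 states the problem and Section~3 recalls the algorithm. Section~4
contains the proof, Section~5 the counterexample, and Section~6 our conclusions.

Vector norms are Euclidean and matrix norms are the induced ones. Inequalities
between vectors and the positive part $[\cdot]_+$ are componentwise, and
$\Pi_\Omega$ is the projection onto $\Omega$. For families $u=(u_1,\dots,u_N)$
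and $v=(v_1,\dots,v_N)$ of vectors in $\R^n$ and an $N\times N$ matrix
$A=[a_{ij}]$, we write
\[
\langle u,v\rangle=\sum_iu_i^\top v_i,\qquad
\bar u=\frac1N\sum_iu_i,\qquad
u^\perp=(u_i-\bar u)_i,\qquad
(Au)_i=\sum_ja_{ij}u_j .
\]
Thus $\|u\|^2=\langle u,u\rangle=N\|\bar u\|^2+\|u^\perp\|^2$. The notation
$X\lesssim Y$ means $X\le CY$, where $C$ depends only on the constants
$N,n,B,a,\eta,C_1,C_2$ of Section~2. The symbol $\bigO(\cdot)$ denotes an upper
bound whose constant may also depend on the step-size parameters.

\section{Preliminaries and problem formulation}

The setting is that of \citet{ZWL}.

\subsection{Graph theory}

At time $t\ge1$, the agents $1,\dots,N$ communicate over a directed graph with
edge set $E(t)$ and weight matrix $A(t)=[a_{ij}(t)]$. As usual, every agent counts
as its own neighbor. Thus, for a fixed $a\in(0,1)$, we have $a_{ij}(t)\ge a$ if
$(j,i)\in E(t)$ or $j=i$, and $a_{ij}(t)=0$ otherwise. For a fixed integer
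$B\ge1$, a \emph{block} is a set of times $\{(k-1)B+1,\dots,kB\}$ with $k\ge1$.

\subsection{Problem formulation}

Agent $i$ has a decision set $\Omega_i\subset\R^{d_i}$, costs
$f_{i,t}:\Omega_i\to\R$ and constraint functions $g_{i,t}:\Omega_i\to\R^n$. With
$\Omega=\Omega_1\times\dots\times\Omega_N$, the problem at time $t$ is
\begin{equation}\label{problem}
\min_{x\in\Omega}\ f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i)
\qquad\text{s.t.}\qquad g_t(x)=\sum_{i=1}^Ng_{i,t}(x_i)\le0 .
\end{equation}
It is taken to be feasible, and $x_t^*$ denotes a minimizer.

\begin{assumption}\label{as1}
Every $A(t)$ is doubly stochastic, and the union of the graphs over each block is
strongly connected.
\end{assumption}

\begin{assumption}\label{as2}
$\Omega$ is closed and convex, and $\|x\|\le\eta$ on $\Omega$.
\end{assumption}

\begin{assumption}\label{as3}
Each $f_{i,t}$ and each component of $g_{i,t}$ is convex and differentiable. On
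$\Omega_i$ we have $|f_{i,t}|,\|g_{i,t}\|\le C_1$ and
$\|\nabla f_{i,t}\|,\|\nabla g_{i,t}\|\le C_2$.
\end{assumption}

\begin{definition}
The dynamic regret and the constraint violation of decisions
$x_1,\dots,x_T\in\Omega$ are
\[
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad
\Vio=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\| .
\]
The path length is $P_T=\sum_{t=2}^T\sum_{i=1}^N\|x_{i,t}^*-x_{i,t-1}^*\|$.
\end{definition}

\section{Algorithm design}

We recall Algorithm~1 of \citet{ZWL}. Agent $i$ holds a decision $x_{i,t}$, a
multiplier $\lambda_{i,t}\in\R^n$ and an estimate $y_{i,t}\in\R^n$ of $g_t(x_t)$.
We drop the index $i$ to denote the family of all agents' variables, and put
$\bg_t(x)=(g_{i,t}(x_i))_i$. The algorithm starts from $x_1\in\Omega$,
$\lambda_1=0$ and $y_1=N\bg_1(x_1)$. In round $t$, the agents form the local
averages $\mu_t=A(t)\lambda_t$ and $z_t=A(t)y_t$ and the directions
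\[
s_{i,t}=\nabla f_{i,t}(x_{i,t})+\nabla g_{i,t}(x_{i,t})^\top\mu_{i,t},\qquad
v_{i,t}=z_{i,t}-\gamma_t\mu_{i,t}.
\]
They then update
\begin{align}
x_{t+1}&=\Pi_\Omega[x_t-\alpha_ts_t],\label{upx}\\
\lambda_{t+1}&=[\mu_t+\alpha_tv_t]_+,\label{upl}\\
y_{t+1}&=z_t+N\big(\bg_{t+1}(x_{t+1})-\bg_t(x_t)\big).\label{upy}
\end{align}
Since $\Omega$ is a product, each agent computes its own part of the projection.
Note that $\lambda_t\ge0$ and $\mu_t\ge0$ for all $t$.

\section{Theoretical analysis}

All that we need about the network is contained in the following lemma.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as1}, each $A(t)$ preserves means and does not increase
norms. Moreover, there is $\tau\in(0,1)$, depending only on $N,n,B,a$, such that
every sequence of families with $u_1=e_0$ and $u_{t+1}=A(t)u_t+e_t$ satisfies
\begin{equation}\label{avg}
\|u_t^\perp\|\lesssim\sum_{k=0}^{t-1}\tau^{t-1-k}\|e_k\| .
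\end{equation}
\end{lemma}

\begin{proof}
For $A=A(t)$, double stochasticity gives $\overline{Au}=\bar u$,
$(Au)^\perp=Au^\perp$ and
\[
\|u\|^2-\|Au\|^2=\sum_{i,j}a_{ij}\|u_j-(Au)_i\|^2\ge0 .
\]
Since $a_{ii}>0$, equality forces $Au=u$ and $u_j=u_i$ along every edge. Hence, if
the product of the matrices of a block preserves the norm of $u$, then all $u_i$
are equal. Such a product therefore strictly shrinks every unit family of mean
zero. These families form a compact set. So do the admissible $B$-tuples of
matrices, because there are finitely many edge patterns and each imposes closed
conditions on weights in $[0,1]$. Thus there is $\rho\in(0,1)$ such that every
block contracts families of mean zero by the factor $\rho$.

Any $l$ consecutive times contain at least $l/B-2$ blocks, so they contract such
families by the factor $\rho^{l/B-2}$. Unrolling
$u_{t+1}^\perp=A(t)u_t^\perp+e_t^\perp$ gives \eqref{avg} with $\tau=\rho^{1/B}$.
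\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, and run \eqref{upx}--\eqref{upy} with
$\alpha_t=ct^{-\kappa_1}$ and $\gamma_t=t^{-\kappa_2}$, where $c>0$ and
$0<\kappa_2\le\kappa_1<1-\kappa_2$. If $\kappa_1=\kappa_2$, assume also that
$c\le c_0$, where $c_0>0$ depends only on the constants of Section~2. Then
\begin{align}
\Reg&=\bigO\big(T^{1-\kappa_1}+T^{\kappa_1}(1+P_T)\big),\label{mainR}\\
\Vio&=\bigO\Big(T^{1-\frac{\kappa_2}2}
+T^{\frac{1+\kappa_1-\kappa_2}2}\sqrt{P_T}\Big).\label{mainV}
\end{align}
\end{theorem}

\begin{proof}
Put $m_t=\|\mu_t\|^2/N$, $\delta_1=1/\alpha_1$, and
$\delta_t=1/\alpha_t-1/\alpha_{t-1}\ge0$ for $t\ge2$.

\medskip\noindent\emph{Step 1: the network.}
Taking means in \eqref{upy} gives $\bar z_t=\bar y_t=g_t(x_t)$ by induction. This
mean is bounded, and so is $y_t^\perp$, by \eqref{avg} applied to \eqref{upy}.
Hence
\begin{equation}\label{dir}
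\|z_t\|\le\|y_t\|\lesssim1,\qquad \|s_t\|^2+\|v_t\|^2\lesssim1+m_t .
\end{equation}
Since $A(t)\lambda_t=\mu_t\ge0$, the update \eqref{upl} gives
$\|\lambda_{t+1}-A(t)\lambda_t\|\le\alpha_t\|v_t\|\lesssim\alpha_t(1+m_t)$. We
apply \eqref{avg} to $\lambda_t$, with $e_0=0$, and sum the geometric series to
get
\begin{equation}\label{dis}
\sum_{t=1}^T\|\mu_t^\perp\|\le\sum_{t=1}^T\|\lambda_t^\perp\|
\lesssim\sum_{t=1}^T\alpha_t(1+m_t).
\end{equation}

\medskip\noindent\emph{Step 2: the regret.}
Let $W_t=\|x_t-x_t^*\|^2+m_t$ and $p_t=\|x_{t+1}^*-x_t^*\|$. Here we read
$x_{T+1}^*$ as $x_T^*$, so that $\sum_{t=1}^Tp_t\le P_T$. Replacing $x_{t+1}^*$ by
$x_t^*$ changes $W_{t+1}$ by at most $4\eta p_t$. The two projections and $A(t+1)$
are nonexpansive, so
\begin{equation}\label{step}
W_{t+1}\le\|x_t-x_t^*-\alpha_ts_t\|^2+\tfrac1N\|\mu_t+\alpha_tv_t\|^2+4\eta p_t .
\end{equation}
The vector $s_t$ is the gradient at $x_t$ of the convex function
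$f_t+\langle\mu_t,\bg_t\rangle$, and therefore
\[
s_t^\top(x_t-x_t^*)\ge f_t(x_t)-f_t(x_t^*)
+\langle\mu_t,\bg_t(x_t)-\bg_t(x_t^*)\rangle .
\]
Expand the squares in \eqref{step} and divide by $\alpha_t$. With
$w_t=z_t/N-\bg_t(x_t)+\bg_t(x_t^*)$, this gives
\begin{equation}\label{lyap}
2\big(f_t(x_t)-f_t(x_t^*)\big)+2\gamma_tm_t
\le\frac{W_t-W_{t+1}+4\eta p_t}{\alpha_t}+2\langle\mu_t,w_t\rangle
+\alpha_t\big(\|s_t\|^2+\|v_t\|^2\big).
\end{equation}
By Step 1, $\|w_t\|\lesssim1$ and $\sum_iw_{i,t}=g_t(x_t^*)\le0$. Hence
\[
\langle\mu_t,w_t\rangle=\bar\mu_t^\top g_t(x_t^*)+\langle\mu_t^\perp,w_t\rangle
\lesssim\|\mu_t^\perp\| .
\]
Summation by parts gives
\[
\sum_{t=1}^T\frac{W_t-W_{t+1}}{\alpha_t}
=\sum_{t=1}^T\delta_tW_t-\frac{W_{T+1}}{\alpha_T},
\qquad\text{where } m_t\le W_t\lesssim1+m_t .
\]
Summing \eqref{lyap} and using \eqref{dir} and \eqref{dis}, we obtain
\begin{equation}\label{summed}
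2\Reg+\frac{m_{T+1}}{\alpha_T}+2\sum_{t=1}^T\gamma_tm_t
\le\frac{4\eta P_T}{\alpha_T}+M\sum_{t=1}^T(\alpha_t+\delta_t)(1+m_t),
\end{equation}
where $M>0$ depends only on the constants of Section~2.

Set $c_0=1/(2M)$. The hypotheses give $M\alpha_t\le\gamma_t/2$ for all large $t$,
and $\delta_t\le t^{\kappa_1-1}/c=o(\gamma_t)$. So there is $t_0$, independent of
$T$, with
\begin{equation}\label{absorb}
M(\alpha_t+\delta_t)\le\gamma_t\qquad\text{for all }t\ge t_0 .
\end{equation}
The finitely many $m_t$ with $t<t_0$ are $\bigO(1)$, by $\mu_1=0$,
$\|\mu_{t+1}\|\le\|\mu_t\|+c\|v_t\|$ and \eqref{dir}. The terms containing $m_t$
on the right of \eqref{summed} thus total at most
$\sum_{t=1}^T\gamma_tm_t+\bigO(1)$. Since
$\sum_{t=1}^T\alpha_t=\bigO(T^{1-\kappa_1})$ and
$\sum_{t=1}^T\delta_t=T^{\kappa_1}/c$, we conclude that
\begin{equation}\label{key}
2\Reg+S_T=\bigO\big(T^{1-\kappa_1}+T^{\kappa_1}(1+P_T)\big),
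\qquad S_T:=\frac{m_{T+1}}{\alpha_T}+\sum_{t=1}^T\gamma_tm_t .
\end{equation}
As $S_T\ge0$, this proves \eqref{mainR}.

\medskip\noindent\emph{Step 3: the violation.}
By \eqref{upl}, $\lambda_{t+1}\ge\mu_t+\alpha_tv_t$. Taking means gives
$g_t(x_t)\le(\bar\mu_{t+1}-\bar\mu_t)/\alpha_t+\gamma_t\bar\mu_t$. We sum by parts
and discard $-\sum_t\delta_t\bar\mu_t\le0$ to get
\[
\sum_{t=1}^Tg_t(x_t)\le\frac{\bar\mu_{T+1}}{\alpha_T}+\sum_{t=1}^T\gamma_t\bar\mu_t .
\]
The right side is nonnegative and $\|\bar\mu_t\|\le\sqrt{m_t}$. By the
Cauchy--Schwarz inequality,
\[
\Vio\le\frac{\sqrt{m_{T+1}}}{\alpha_T}+\sum_{t=1}^T\gamma_t\sqrt{m_t}
\le\Big(\frac1{\alpha_T}+\sum_{t=1}^T\gamma_t\Big)^{1/2}S_T^{1/2}.
\]
The sum in parentheses is $\bigO(T^{1-\kappa_2})$. Since $\Reg\ge-2NC_1T$,
\eqref{key} gives $S_T=\bigO(T+T^{\kappa_1}P_T)$. This proves \eqref{mainV}.
\end{proof}

\begin{corollary}\label{cor}
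Let Assumptions~\ref{as1}--\ref{as3} and \eqref{range} hold, and let
$\gamma_t=t^{-\kappa_2}$. Then \eqref{claimR} and \eqref{claimV} hold in each of
the following cases:
\begin{enumerate}
\item[(i)] $\kappa_1>\kappa_2$ and $\alpha_t=t^{-\kappa_1}$, as stated by
\citet{ZWL};
\item[(ii)] $\kappa_1\le\kappa_2$ and $\alpha_t=c_0t^{-\kappa_2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the exponent of the step size is $\kappa=\max\{\kappa_1,\kappa_2\}$,
and \eqref{range} gives $\kappa<\frac12<1-\kappa_2$. Apply
Theorem~\ref{thm:main} with $\kappa$ in place of $\kappa_1$. Then \eqref{mainR}
implies \eqref{claimR} because $\kappa<1-\kappa\le1-\kappa_1$, and \eqref{mainV}
implies \eqref{claimV} term by term.
\end{proof}

\begin{remark}
In case (i) the exponent $1-\kappa_1$ is strictly smaller than the first exponent
in \eqref{claimR}, and the algorithm needs no knowledge of the problem constants.
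Case (ii) needs such knowledge, through $c_0$. Theorem~\ref{thm:main} also allows
$\alpha_t=t^{-1/2}$ with any $\kappa_2\in(0,\frac12)$, which lies outside
\eqref{range} and gives $\Reg=\bigO(\sqrt T(1+P_T))$. Both \eqref{mainR} and
\eqref{mainV} are sublinear whenever $P_T=o(T^{1-\kappa_1})$.
\end{remark}

\section{A counterexample}

We now show that the original step size fails whenever $\kappa_1\le\kappa_2$. Take
$N=2$ and $n=1$, and for all $i,j,t$ let
\begin{equation}\label{instance}
a_{ij}(t)=\tfrac12,\qquad \Omega_i=[-1,1],\qquad f_{i,t}(x)=x^2,\qquad
g_{i,t}(x)=2x^2-1,\qquad x_{i,1}=1 .
\end{equation}
Assumptions~\ref{as1}--\ref{as3} hold. The unique minimizer is $x_t^*=0$, which is
strictly feasible, and $P_T=0$.

\begin{proposition}\label{prop:counter}
Let $\alpha_t=t^{-\kappa_1}$ and $\gamma_t=t^{-\kappa_2}$ with
$0<\kappa_1\le\kappa_2<\frac12$. On the instance \eqref{instance}, the algorithm
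\eqref{upx}--\eqref{upy} has $\Reg=\Vio=2T$ for every $T$. In particular,
\eqref{claimR} and \eqref{claimV} both fail for every pair in \eqref{range} with
$\kappa_1\le\kappa_2$.
\end{proposition}

\begin{proof}
By symmetry, the two agents have the same decision $\xi_t$ and the same multiplier
$\nu_t=\lambda_{i,t}=\mu_{i,t}$, and $z_{i,t}=y_{i,t}=2(2\xi_t^2-1)$. The
algorithm becomes
\[
\xi_{t+1}=\Pi_{[-1,1]}\big[(1-2\alpha_t-4\alpha_t\nu_t)\xi_t\big],\qquad
\nu_{t+1}=\big[(1-\alpha_t\gamma_t)\nu_t+2\alpha_t(2\xi_t^2-1)\big]_+ ,
\]
with $\xi_1=1$ and $\nu_1=0$. We claim that $|\xi_t|=1$ and
$\nu_t\ge t^{\kappa_1}$ for all $t\ge2$. This holds for $t=2$, since $\xi_2=-1$
and $\nu_2=2$. If it holds at time $t$, then $1-2\alpha_t-4\alpha_t\nu_t\le-3$, so
$\xi_{t+1}=-\xi_t$. Moreover, $\gamma_t\le\alpha_t\le1$ and $\kappa_1<\frac12$
give
\[
\nu_{t+1}\ge t^{\kappa_1}-\gamma_t+2\alpha_t\ge t^{\kappa_1}+t^{-\kappa_1}
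\ge t^{\kappa_1}\Big(1+\frac1t\Big)\ge(t+1)^{\kappa_1}.
\]
This proves the claim. Hence $f_t(x_t)-f_t(x_t^*)=g_t(x_t)=2$ in every round. On
the other hand, under \eqref{range} and with $P_T=0$, the right sides of
\eqref{claimR} and \eqref{claimV} are $o(T)$.
\end{proof}

\begin{remark}\label{rem:gap}
The step that fails in \citet{ZWL} is inequality (4.20) of that paper. There the
bound $\|\mu_{i,t}\|=\bigO(1/\gamma_t)$ produces the sum
$\sum_{t=1}^Tt^{2\kappa_2-\kappa_1}$, which is estimated by
$\bigO(T^{1-2\kappa_2+\kappa_1})$. Its true order is $T^{1+2\kappa_2-\kappa_1}$,
which is superlinear throughout \eqref{range}. The step therefore also fails when
$\kappa_1>\kappa_2$, where Corollary~\ref{cor} shows that the conclusion is
correct.
\end{remark}

\section{Conclusions}

Within the range \eqref{range}, the theorem of \citet{ZWL} holds if and only if
$\kappa_1>\kappa_2$. In that case it follows, with a better regret bound, from an
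averaging lemma and the single Lyapunov inequality \eqref{lyap}. In the other
case the iterates can oscillate forever, and a smaller step size restores the
stated bounds. Our counterexample has a quadratic constraint, so it does not rule
out the original step sizes for the special case of a linear supply--demand
constraint.

\end{document}
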